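\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\reg}{\varphi_\lambda}
\newcommand{\rem}{\psi_\lambda}
\newcommand{\Risk}{\mathbf{Risk}}
\newcommand{\Bias}{\mathbf{Bias}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\bt}{\bar{\tau}}
\DeclareMathOperator{\tr}{tr}

\title{A Second-Moment Proof of the Saturation Effect\\
of Spectral Algorithms in Large Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

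\begin{document}
\maketitle

\begin{abstract}
A spectral algorithm saturates when it cannot exploit the full smoothness of the
regression function. For inner product kernels on the sphere and
$n\asymp d^\gamma$ samples, Lu, Zhang, Li and Lin found the exact rate of every
analytic spectral algorithm, and showed that saturation begins once the
smoothness $s$ exceeds the qualification $\tau$. We give a short, self-contained
proof of their theorem that uses no contour integral of operators, no Bernstein
inequality and no truncation. Both the variance and the bias are controlled by
the first two moments of the spectral measures of the sample covariance
operator. The proof covers all $s>0$ and $\gamma>0$ with one formula for the
regularization parameter, and it loses no logarithmic factor. We also correct an
index in the original statement for $s>2\tau$.
\end{abstract}

\section{Introduction}

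In nonparametric regression one observes $n$ independent pairs $(x_i,y_i)$ and
estimates $f_\star(x)=\E[y\mid x]$. An estimator $\hat f$ is judged by its
\emph{excess risk} $\|\hat f-f_\star\|_{L^2}^2$. Spectral algorithms, such as
kernel ridge regression (KRR) and kernel gradient flow, obtain $\hat f$ by
applying a regularized inverse to a sample covariance operator \cite{BPR}. Each
has a \emph{qualification} $\tau$, which limits the smoothness $s$ that it can
use. In fixed dimension its rate stops improving at $s=2\tau$. This is the
\emph{saturation effect}.

Lu, Zhang, Li and Lin \cite{LZLL} studied this effect on $\mathbb S^d$ with
$n\asymp d^\gamma$. They determined the exact rates and found that minimax
optimality is already lost when $s>\tau$. Their proof compares sample and
population operators through contour integrals of resolvents. It uses operator
and vector Bernstein inequalities and, for $s<1$, an $L^q$ embedding with a
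truncation. The resulting errors are small only under several conditions, which
are verified in six further lemmas. The purpose of this paper is to derive the
same theorem from the formula for the variance of an i.i.d.\ average.

\subsection{Related work}

\paragraph{Sharp risk bounds for spectral algorithms.}
Saturation in fixed dimension was proved for KRR in \cite{LZL} and for analytic
filters in \cite{LGSL}, the origin of the contour argument. Lecu\'e, Li and
Shang \cite{LLS} treat general covariances, again with holomorphic filters.
Two further recent papers concern the risk of Lipschitz spectral algorithms
\cite{LCCL} and of spectral filters \cite{Cheng}. We have not examined their
proofs, and we claim no priority for the use of Lipschitz filters or for the
comparison with a sequence model.

\paragraph{Spectral algorithms in large dimensions.}
The rates of KRR are due to \cite{ZLLL}, and the exact minimax risk is found in
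\cite{LDZL}. The closest successor of \cite{LZLL} is the work of Lu, Lin, Xia and
Huang \cite{LLXH}, who determine the risk up to constants at every polynomial
scale of regularization and at interpolation. Thus rates without logarithmic
factors are already known. For $s>0$ they retain the analytic argument of
\cite{LGSL}.

\paragraph{Elementary methods and borrowed ideas.}
Mourtada and Rosasco \cite{MR} analyze ridge regression without matrix
concentration. They give upper bounds on the risk, for $f_\star$ in the
reproducing kernel Hilbert space, and their bias bound does not improve beyond
$s=1$. Our argument is different, and several of its ingredients are known. The
bias--variance decomposition and the population quantities that it leads to are
those of \cite{ZLLL,LZLL}. Comparing the variance of gradient flow with that of
ridge regression appears in \cite{AKT}. Lemma~\ref{lem:hs} is a weighted form of
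the fact that Lipschitz functions are Lipschitz in Hilbert--Schmidt norm
\cite{BS}; see \cite{DRT} for a use in learning theory. Averaging over rotations
of the target, and treating its high-degree part like noise, are ideas from
\cite{MM,GMMM}.

\subsection{Our contributions}

We give a new proof of the following result.

\begin{theorem}[Theorems~\ref{thm:opt} and~\ref{thm:sat}, informal]
Let $s,\gamma>0$, $\tau\in[1,\infty]$, $\ts=\min\{s,2\tau\}$ and
$p=\lfloor\gamma/(\ts+1)\rfloor$. A well-tuned spectral algorithm of
qualification $\tau$ has conditional excess risk $\Theta_\bbP(d^{-r})$, where
\[
r=\begin{cases}
\min\{\gamma-p,\ s(p+1)\}, & s\le\tau,\\[2pt]
\min\bigl\{\gamma-p,\ \frac{\tau(\gamma-p+1)+p\ts}{\tau+1},\ \ts(p+1)\bigr\},
& s>\tau.
\end{cases}
\]
\end{theorem}

The proof is simpler in three ways.
\begin{itemize}
\item[(1)] The variance is determined by a scalar Taylor expansion whose linear
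term vanishes exactly (Lemma~\ref{lem:var}). The only condition on the
regularization parameter $\lambda$ is $n\lambda\to\infty$.
\item[(2)] We do not show that the fluctuation of the bias is negligible. It is
enough to bound it by a constant times the variance, which for $s\ge1$ takes one
Hilbert--Schmidt identity (Lemma~\ref{lem:hs}). Rotation invariance extends the
argument to $s<1$ (Lemma~\ref{lem:bias}).
\item[(3)] One choice of $\lambda$ serves all $s$, $\gamma$ and $\tau$, and no
approximation conditions remain to be checked case by case.
\end{itemize}
Apart from textbook facts on Hilbert spaces and spherical harmonics, the proof
quotes no earlier result.

\section{Preliminaries}

Let $(x_i,y_i)$, $i\le n$, be i.i.d.\ copies of $(x,y)$, where $x$ is uniform on
$\mathbb S^d\subset\mathbb R^{d+1}$ and
\begin{equation}\label{eq:model}
y=f_\star(x)+\epsilon,\qquad \E[\epsilon\mid x]=0,\qquad
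0<\sigma_0^2\le\E[\epsilon^2\mid x]\le\sigma^2 .
\end{equation}
We write $X=(x_1,\dots,x_n)$. Throughout, $c_1d^\gamma\le n\le c_2d^\gamma$ for
fixed $c_1,c_2,\gamma>0$, and
\[
m=\lfloor\gamma\rfloor+1 .
\]

\subsection{Spectral algorithms}

Let $K(x,x')=\Phi(\langle x,x'\rangle)$ be a continuous positive semidefinite
kernel with $\Phi(1)\le\kappa^2$. Let $\calH$ be its reproducing kernel Hilbert
space and $K_x=K(x,\cdot)$. The operators
\[
T=\E[K_x\otimes K_x],\qquad T_X=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i}
\]
on $\calH$ are positive with trace at most $\kappa^2$, and
$\|f\|_{L^2}=\|T^{1/2}f\|_\calH$ for $f\in\calH$. Given functions $\reg$ on
$[0,\kappa^2]$, $\lambda\in(0,1)$, the estimator and its conditional excess risk
are
\[
\hat f_\lambda=\reg(T_X)\,\frac1n\sum_{i=1}^ny_iK_{x_i},\qquad
\Risk(\lambda)=\E\bigl(\|\hat f_\lambda-f_\star\|_{L^2}^2\bigm|X\bigr).
\]

\begin{definition}\label{def:filter}
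Put $\rem(z)=1-z\reg(z)$. We call $\reg$ a \emph{filter of qualification}
$\tau\in[1,\infty]$ if there are positive constants $c,C,C_t$ such that, for all
$\lambda\in(0,1)$ and $z,z'\in[0,\kappa^2]$:
\begin{itemize}
\item[(F1)] $0\le\rem(z)\le1$ and $c\le(z+\lambda)\reg(z)\le C$;
\item[(F2)] $|\rem(z)-\rem(z')|\le C|z-z'|/(z'+\lambda)$;
\item[(F3)] $\rem(z)\le C_t(\lambda/z)^t$ for every finite $t\in[1,\tau]$;
\item[(F4)] $\rem(z)\ge c$ if $z\le\lambda$, and
$\rem(z)\ge c(\lambda/z)^\tau$ if $z>\lambda$ and $\tau<\infty$.
\end{itemize}
\end{definition}

Every analytic filter function in the sense of \cite{LZLL} is such a filter
(Appendix~\ref{app:filter}). Examples are KRR, with
$\rem(z)=\lambda/(z+\lambda)$ and $\tau=1$, and gradient flow stopped at time
$1/\lambda$, with $\rem(z)=e^{-z/\lambda}$ and $\tau=\infty$.

\subsection{Spherical harmonics and the interpolation space}

We use the following classical facts for $d\ge2$ \cite[Chapter 1]{DX}. The space
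$L^2$ is the orthogonal sum of the spaces $\calY_k$ of spherical harmonics of
degree $k\ge0$. Each $\calY_k$ is irreducible under the orthogonal group. The
dimensions $N_0=1$ and $N_k=\binom{d+k-1}{k}+\binom{d+k-2}{k-1}$ increase
strictly with $k$, and $N_k\asymp d^k$ for fixed $k$. For orthonormal bases
$(Y_{k,j})_{j\le N_k}$ of $\calY_k$, the addition and Funk--Hecke formulas,
together with Mercer's theorem, give
\begin{equation}\label{eq:add}
\sum_jY_{k,j}(x)^2=N_k,\qquad
K(x,x')=\sum_k\mu_k\sum_jY_{k,j}(x)Y_{k,j}(x'),\quad\mu_k\ge0 .
\end{equation}
The functions $u_{k,j}=\sqrt{\mu_k}\,Y_{k,j}$ with $\mu_k>0$ form an orthonormal
basis of $\calH$, and $Tu_{k,j}=\mu_ku_{k,j}$.

The interpolation space $[\calH]^s$ consists of the functions
$g=\sum_{\mu_k>0}g_k$, $g_k\in\calY_k$, for which
$\|g\|_{[\calH]^s}^2=\sum_{\mu_k>0}\mu_k^{-s}\|g_k\|_{L^2}^2$ is finite. We write
$f_k$ for the component of $f_\star$ in $\calY_k$.

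\subsection{Assumptions}

\begin{assumption}\label{as:kernel}
The function $\Phi(t)=\sum_{j\ge0}a_jt^j$ does not depend on $d$, all $a_j$ are
nonnegative, and $a_0,\dots,a_m$ are positive.
\end{assumption}

\begin{assumption}[Source condition]\label{as:source}
For fixed $s,R,c_0>0$ we have $\|f_\star\|_{[\calH]^s}\le R$, and
$\|f_k\|_{L^2}^2\ge c_0\mu_k^s$ for $0\le k\le m$.
\end{assumption}

These are Assumptions 1 and 2 of \cite{LZLL}, except that we do not need
$a_{m+1}$ and $a_{m+2}$ to be positive. Assumption~\ref{as:kernel} implies
(Lemma~\ref{lem:eig})
\begin{equation}\label{eq:eig}
\sum_k\mu_kN_k\le\kappa^2,\qquad
\mu_k\asymp\max_{l\ge k}\mu_l\asymp d^{-k}\quad(0\le k\le m).
\end{equation}

\emph{Notations.} The dimension $d$ is always sufficiently large. Constants in
$\lesssim$, $\gtrsim$ and $\asymp$ depend only on the fixed parameters above, on
$\Phi$ and on the filter constants, and never on $d$ or $\lambda$. We write
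$U=O_\bbP(a)$ if for each $\delta>0$ there is $C_\delta$ with
$\bbP(|U|>C_\delta a)\le\delta$ for large $d$. The symbols $o_\bbP$,
$\Omega_\bbP$ and $\Theta_\bbP$ have the corresponding meanings. Regularization
parameters are deterministic and may depend on $d$.

\subsection{Review of the previous results}\label{sec:review}

Theorems 4.1 and 4.2 of \cite{LZLL} give the rates of our
Theorems~\ref{thm:opt} and~\ref{thm:sat} for analytic filters, up to a power of
$\ln d$. The first also requires $\tau=\infty$, or $s>1/(2\tau)$, or
$\gamma>(2\tau+1)s/(2\tau(1+s))$. On two points the printed statements differ
from what is proved there, and we follow the proof.

\paragraph{The noise.}
The model of \cite{LZLL} only bounds the noise variance from above, while its
Appendix D.1 takes that variance to equal $\sigma^2$. Model \eqref{eq:model}
includes this case. Some lower bound is necessary. Indeed, by
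\cite[Theorem 1]{MR}, noiseless KRR has expected risk at most
$(1+\kappa^2/(n\lambda))^2\lambda\|f_\star\|_\calH^2$. At $\lambda=1/n$ this is
$O(d^{-\gamma})$, which beats the rate of Theorem~\ref{thm:sat} when $p\ge1$.

\paragraph{The index $p$.}
Theorem 4.2 of \cite{LZLL} is printed with $p=\lfloor\gamma/(s+1)\rfloor$. For
$s>2\tau$ its proof replaces $s$ by $2\tau$, which gives
$p=\lfloor\gamma/(\ts+1)\rfloor$. Remark~\ref{rem:index} shows that the printed
rate is also attained, but need not be optimal.

\section{Main results}

We begin with gradient flow and the minimax rate. General filters follow in
Section~\ref{sec:spectral}.

\subsection{Exact convergence rate of kernel gradient flow}

\begin{theorem}[Kernel gradient flow]\label{thm:gf}
Let $s,\gamma>0$ and $p=\lfloor\gamma/(s+1)\rfloor$. Under
Assumptions~\ref{as:kernel} and~\ref{as:source}, gradient flow stopped at time
$d^{\,p+\min\{\gamma-p(s+1),\,s\}/(2\max\{s,1\})}$ has conditional excess risk
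$\Theta_\bbP(d^{-\min\{\gamma-p,\,s(p+1)\}})$.
\end{theorem}

This is Theorem~\ref{thm:opt} for the gradient flow filter.

\subsection{Minimax lower bound}

The next bound is not used in proving the rates. It is included so that the
comparison with the minimax rate is also self-contained; compare
\cite[Theorem 3.3]{LZLL} and \cite{LDZL}. No function satisfies
Assumption~\ref{as:source} unless $R^2\ge(m+1)c_0$, and we take this inequality
to be strict.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $s,\gamma>0$, $p=\lfloor\gamma/(s+1)\rfloor$ and $R^2>(m+1)c_0$. Suppose that
Assumption~\ref{as:kernel} holds and that the noise is $N(0,\sigma^2)$. With the
supremum over all $f_\star$ satisfying Assumption~\ref{as:source},
\[
\inf_{\hat f}\sup_{f_\star}\E\|\hat f-f_\star\|_{L^2}^2
\gtrsim d^{-\min\{\gamma-p,\,s(p+1)\}} .
\]
\end{theorem}

\section{Exact convergence rate of spectral algorithms}\label{sec:spectral}

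Fix $s,\gamma>0$ and a filter of qualification $\tau$. Put $\bt=\tau$ if
$\tau<\infty$ and $\bt=\max\{s,1\}$ otherwise, so that
$\ts=\min\{s,2\tau\}=\min\{s,2\bt\}$. Write $\gamma=p(\ts+1)+\Delta$ with $p$ an
integer and $0\le\Delta<\ts+1$, and set
\begin{equation}\label{eq:param}
\theta=\min\Bigl\{\Delta,\ \frac{\bt(\Delta+1)}{\bt+1},\ \ts\Bigr\},\qquad
r=p\ts+\theta,\qquad
\lambda^\star=d^{-p-\theta/(2\bt)} .
\end{equation}

\begin{theorem}\label{thm:opt}
Let $0<s\le\tau$. Under Assumptions~\ref{as:kernel} and~\ref{as:source},
\[
\Risk(\lambda^\star)=\Theta_\bbP\bigl(d^{-\min\{\gamma-p,\ s(p+1)\}}\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:sat}
Let $s>\tau$. Under Assumptions~\ref{as:kernel} and~\ref{as:source},
\[
\Risk(\lambda^\star)=\Theta_\bbP\Bigl(
d^{-\min\left\{\gamma-p,\ \frac{\tau(\gamma-p+1)+p\ts}{\tau+1},\ \ts(p+1)\right\}}
\Bigr).
\]
Moreover, $\Risk(\lambda)$ is $\Omega_\bbP$ of this rate for every choice of
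$\lambda=\lambda(d)\in(0,1)$.
\end{theorem}

In both theorems the exponent equals $r$. For Theorem~\ref{thm:sat}, substitute
$\gamma-p=p\ts+\Delta$. For Theorem~\ref{thm:opt}, note also that the middle
entry in \eqref{eq:param} is a weighted mean of $\Delta$ and $\bt$, so it can be
dropped when $s\le\bt$.

Both theorems come from comparing the risk with the deterministic quantities
\[
B(\lambda)=\sum_k\rem(\mu_k)^2\|f_k\|_{L^2}^2,\qquad
V(\lambda)=\frac1n\sum_kN_k\Bigl(\frac{\mu_k}{\mu_k+\lambda}\Bigr)^2 .
\]

\begin{theorem}\label{thm:curve}
Suppose that Assumption~\ref{as:kernel} holds and $\|f_\star\|_{L^2}\lesssim1$.
If $\lambda\in(0,1)$ and $n\lambda\to\infty$, then
$\Risk(\lambda)=\Theta_\bbP\bigl(B(\lambda)+V(\lambda)\bigr)$.
\end{theorem}

The three theorems are proved in Appendix~\ref{app:main}.

\paragraph{Saturation effect.}
For $s\le\tau$ the exponent $r$ matches Theorem~\ref{thm:minimax}. For $s>\tau$
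it can be smaller. For example, if $\tau<\gamma<\ts$, then
$r=\tau(\gamma+1)/(\tau+1)<\gamma$, while gradient flow attains $d^{-\gamma}$.

\section{Conclusion}

The exact rates of spectral algorithms on the sphere, and with them the
saturation threshold $s>\tau$, follow from second moments and Markov's
inequality. The method gives bounds in probability, as in the theorems of
\cite{LZLL}, and not exponential tails. For $\lambda\lesssim1/n$ it only bounds
the risk from below; that range is described in \cite{LLXH}.

\begin{thebibliography}{99}\small
\bibitem{AKT} A.~Ali, J.~Z.~Kolter and R.~J.~Tibshirani. A continuous-time view
of early stopping for least squares regression. \emph{AISTATS}, 2019.
\bibitem{BPR} F.~Bauer, S.~Pereverzev and L.~Rosasco. On regularization
algorithms in learning theory. \emph{J. Complexity} 23, 2007.
\bibitem{BS} M.~Sh.~Birman and M.~Solomyak. Double operator integrals in a
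Hilbert space. \emph{Integral Equations Operator Theory} 47, 2003.
\bibitem{Cheng} C.~Cheng. Dimension-free spectral laws and the risk of spectral
filters. arXiv:2611.21254, 2026.
\bibitem{DX} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis
on Spheres and Balls}. Springer, 2013.
\bibitem{DRT} E.~De~Vito, L.~Rosasco and A.~Toigo. Learning sets with separating
kernels. \emph{Appl. Comput. Harmon. Anal.} 37, 2014.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized
two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{LLS} G.~Lecu\'e, Z.~Li and Z.~Shang. Sharp convergence rates for
spectral methods via the feature space decomposition method.
arXiv:2512.14473, 2025.
\bibitem{LCCL} Y.~Li, Y.~Cheng, Z.~Chen and Q.~Lin. Risk equivalence between
RKHS regression and sequence models for Lipschitz spectral algorithms. Cited as
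reference 55 in \cite{Cheng}.
\bibitem{LGSL} Y.~Li, W.~Gan, Z.~Shi and Q.~Lin. Generalization error curves for
analytic spectral algorithms under power-law decay. arXiv:2401.01599, 2024.
\bibitem{LZL} Y.~Li, H.~Zhang and Q.~Lin. On the saturation effect of kernel
ridge regression. \emph{ICLR}, 2023.
\bibitem{LDZL} W.~Lu, J.~Ding, H.~Zhang and Q.~Lin. On the Pinsker bound of
inner product kernel regression in large dimensions. arXiv:2409.00915, 2024.
\bibitem{LLXH} W.~Lu, Q.~Lin, Y.~Xia and D.~Huang. Learning curves and
prediction persistence to under-regularization of spectral algorithms in large
dimensions. arXiv:2604.23212, 2026.
\bibitem{LZLL} W.~Lu, H.~Zhang, Y.~Li and Q.~Lin. On the saturation effects of
spectral algorithms in large dimensions. \emph{NeurIPS}, 2024. arXiv:2503.00504.
\bibitem{MM} S.~Mei and A.~Montanari. The generalization error of random
features regression: precise asymptotics and the double descent curve.
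\emph{Comm. Pure Appl. Math.} 75, 2022.
\bibitem{MR} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge
regression with random design. \emph{C. R. Math.} 360, 2022. arXiv:2203.08564.
\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.
\bibitem{ZLLL} H.~Zhang, Y.~Li, W.~Lu and Q.~Lin. Optimal rates of kernel ridge
regression under source condition in large dimensions. \emph{J. Mach. Learn.
Res.} 26(219), 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:minimax}}

We use Assouad's method \cite[Chapter 2]{Tsy}. Choose constants $b,\eta>0$ with
$b-\eta\ge\sqrt{c_0}$ and $b\sqrt{m+1}+\eta\le R$. Fix $k\le m$ and put
\[
g=b\sum_{l\le m}\mu_l^{s/2}Y_{l,1},\qquad
\alpha^2=\min\Bigl\{\frac{\eta^2\mu_k^s}{N_k},\frac{\sigma^2}{4n}\Bigr\},\qquad
g_\omega=g+\alpha\sum_j\omega_jY_{k,j}
\]
for $\omega\in\{\pm1\}^{N_k}$. Since $\|g_\omega-g\|_{[\calH]^s}\le\eta$, every
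$g_\omega$ satisfies Assumption~\ref{as:source}. Flipping one sign changes the
law of the sample by $2n\alpha^2/\sigma^2\le1/2$ in Kullback--Leibler
divergence, hence by at most $1/2$ in total variation, by Pinsker's inequality.
So for uniform $\omega$, the sign of $\langle\hat f-g,Y_{k,j}\rangle_{L^2}$
differs from $\omega_j$ with probability at least $1/4$. Each such error
contributes at least $\alpha^2$ to $\|\hat f-g_\omega\|_{L^2}^2$. The minimax
risk is therefore at least
$N_k\alpha^2/4\asymp\min\{d^{-ks},d^{k-\gamma}\}$. This minimum is $d^{p-\gamma}$
for $k=p$ and $d^{-s(p+1)}$ for $k=p+1$. \qed

\section{Analytic filter functions}\label{app:filter}

Definition C.1 of \cite{LZLL} includes the following requirements.
\begin{itemize}
\item[(1)] $0\le z\reg(z)\le1$.
\item[(2)] For $z\le\lambda$, $\reg(z)\asymp1/\lambda$ and $\rem(z)\gtrsim1$. For
$z>\lambda$, $\reg(z)\gtrsim1/z$ and $\rem(z)\lesssim(\lambda/z)^t$ for each
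finite $t\in[0,\tau]$.
\item[(3)] If $\tau<\infty$, then $\rem(z)\gtrsim(\lambda/z)^\tau$ for
$z>\lambda$.
\item[(4)] The function $\rem$ is analytic near the set
\[
\bigl\{\Re\zeta\le\kappa^2,\ |\Im\zeta|\le\Re\zeta+\lambda/2\bigr\}\cup
\bigl\{\Re\zeta\ge\kappa^2,\ |\zeta-\kappa^2|\le\kappa^2+\lambda/2\bigr\},
\]
and $|(\zeta+\lambda)\rem(\zeta)|\lesssim\lambda$ on this set.
\end{itemize}

\begin{lemma}
Requirements (1)--(4) imply (F1)--(F4).
\end{lemma}
\begin{proof}
Conditions (F1), (F3) and (F4) are immediate from (1)--(3). For
$z\in[0,\kappa^2]$, the disc with center $z$ and radius $(z+\lambda)/4$ lies in
the set in (4), and $|\zeta+\lambda|\ge\frac34(z+\lambda)$ on it. Cauchy's
estimate gives
\begin{equation}\label{eq:deriv}
|\rem'(z)|\lesssim\lambda/(z+\lambda)^2 .
\end{equation}
Integrating,
$|\rem(z)-\rem(z')|\lesssim\frac{\lambda|z-z'|}{(z+\lambda)(z'+\lambda)}
\le\frac{|z-z'|}{z'+\lambda}$.
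\end{proof}

Analyticity plays no further role. For KRR and gradient flow, (1)--(3) and
\eqref{eq:deriv} can be read off the formulas for $\rem$.

\section{Proof of Theorems~\ref{thm:opt}, \ref{thm:sat} and~\ref{thm:curve}}
\label{app:main}

\subsection{Bias--variance decomposition}

Put $w_i=n^{-1}\reg(T_X)K_{x_i}$, so that $\hat f_\lambda=\sum_iy_iw_i$, and let
\[
Af=\sum_if(x_i)w_i,\qquad G=\sum_iw_i\otimes w_i=\frac1nT_X\reg(T_X)^2 .
\]
Given $X$, the noise variables are independent and centered. Hence
$\Risk(\lambda)=\Bias^2(\lambda)+\Var(\lambda)$, where
\[
\Bias^2(\lambda)=\|Af_\star-f_\star\|_{L^2}^2,\qquad
\Var(\lambda)=\sum_i\E[\epsilon_i^2\mid x_i]\,\|w_i\|_{L^2}^2 .
\]
By \eqref{eq:model} and (F1),
\begin{equation}\label{eq:ridge}
\Var(\lambda)\asymp\tr(TG)\asymp
\hat V(\lambda):=\frac1n\tr\bigl(TT_X(T_X+\lambda)^{-2}\bigr).
\end{equation}
Both $\hat V$ and $V$ are defined and nonincreasing on all of $(0,\infty)$.

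For $\mu_k>0$, let $\nu_k$ be the spectral measure of $T_X$ averaged over degree
$k$. This is the random probability measure on $[0,\kappa^2]$ given by
\[
\int h\,\mathrm d\nu_k=\frac1{N_k}\sum_j\langle u_{k,j},h(T_X)u_{k,j}\rangle_\calH .
\]
Sums involving $\nu_k$ or $u_{k,j}$ run over the degrees with $\mu_k>0$.

\begin{lemma}[Two moments]\label{lem:mom}
For every sample, $\nu_k$ has mean $\mu_k$. Its variance $v_k$ satisfies
$\E v_k\le\kappa^2\mu_k/n$. Consequently,
\[
W:=\sum_k\frac{\mu_kN_kv_k}{(\mu_k+\lambda)^2}
\qquad\text{satisfies}\qquad \E W\le\kappa^2V(\lambda).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:add}, the mean is
$\frac1{nN_k}\sum_{i,j}\mu_kY_{k,j}(x_i)^2=\mu_k$. Thus
$v_k=N_k^{-1}\sum_j\|(T_X-\mu_k)u_{k,j}\|_\calH^2$. For $u=u_{k,j}$, the vector
$T_Xu$ is the average of the i.i.d.\ vectors $u(x_i)K_{x_i}$, whose mean is
$\mu_ku$. Therefore
\[
\E\|(T_X-\mu_k)u\|_\calH^2\le\frac1n\E\bigl[u(x)^2K(x,x)\bigr]
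\le\frac{\kappa^2\mu_k}n.\qedhere
\]
\end{proof}

\subsection{Variance term}

\begin{lemma}\label{lem:var}
For every $\lambda>0$,
$\E|\hat V(\lambda)-V(\lambda)|\le\frac{2\kappa^2}{n\lambda}V(\lambda)$.
\end{lemma}
\begin{proof}
With $h(z)=z/(z+\lambda)^2$, computing the trace in the basis $(u_{k,j})$ gives
\[
\hat V(\lambda)-V(\lambda)
=\frac1n\sum_k\mu_kN_k\int\bigl(h(z)-h(\mu_k)\bigr)\,\mathrm d\nu_k(z).
\]
For $z,\mu\ge0$ we have the identity
\[
h(z)-h(\mu)-h'(\mu)(z-\mu)
=\frac{(z-\mu)^2}{(z+\lambda)(\mu+\lambda)^2}
\Bigl(1-\frac{2\lambda}{\mu+\lambda}-\frac{\lambda}{z+\lambda}\Bigr),
\]
in which the last factor lies in $[-2,1]$. For $\mu=\mu_k$ the linear term
integrates to zero against $\nu_k$. Hence
$|\hat V(\lambda)-V(\lambda)|\le2W/(n\lambda)$, and Lemma~\ref{lem:mom} applies.
\end{proof}

\subsection{Bias term}

Let $\bar A$ be the operator on $L^2$ that multiplies $\calY_k$ by
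$\mu_k\reg(\mu_k)$. Then $\|\bar Af_\star-f_\star\|_{L^2}^2=B(\lambda)$, so it
remains to bound
\[
\calE(f)=\E\|Af-\bar Af\|_{L^2}^2 .
\]

\begin{lemma}\label{lem:hs}
For every $\lambda\in(0,1)$ we have
$\sum_{k,j}\calE(u_{k,j})\lesssim V(\lambda)$. Moreover,
$\calE(f)\lesssim\|f\|_\calH^2V(\lambda)$ for $f\in\calH$.
\end{lemma}
\begin{proof}
On $\calH$, the map $A-\bar A$ is the self-adjoint operator
$D=\rem(T)-\rem(T_X)$, and $Du_{k,j}=(\rem(\mu_k)-\rem(T_X))u_{k,j}$. An operator
and its adjoint have the same Hilbert--Schmidt norm, so (F2) gives
\begin{align*}
\sum_{k,j}\|Du_{k,j}\|_{L^2}^2
&=\|T^{1/2}D\|_\HS^2=\|DT^{1/2}\|_\HS^2\\
&=\sum_k\mu_kN_k\int\bigl(\rem(z)-\rem(\mu_k)\bigr)^2\,\mathrm d\nu_k(z)
\lesssim W .
\end{align*}
Also $\|Df\|_{L^2}\le\|T^{1/2}D\|_\HS\|f\|_\calH$. Now take expectations.
\end{proof}

For $s\ge1$ we have $\|f_\star\|_\calH\lesssim1$, and this is all that we need.
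In particular, it suffices for Theorem~\ref{thm:sat}. The next lemma handles
$s<1$.

\begin{lemma}\label{lem:bias}
If $\kappa^2/n\le\lambda<1$ and $f_\star\in L^2$, then
$\calE(f_\star)\lesssim\|f_\star\|_{L^2}^2V(\lambda)+(n\lambda)^{-1/2}B(\lambda)$.
\end{lemma}
\begin{proof}
Since $\|w_i\|_{L^2}\lesssim1/(n\lambda)$, the quadratic form $\calE$ is bounded
on $L^2$. Applying an orthogonal map to both $f$ and the sample applies the same
map to $Af-\bar Af$, and it preserves the law of the sample. So $\calE$ is
invariant under the orthogonal group. The spaces $\calY_k$ are irreducible and
have distinct dimensions. By Schur's lemma, the self-adjoint operator
representing $\calE$ acts on each $\calY_k$ as a scalar $e_k$. Thus
\begin{equation}\label{eq:schur}
\calE(f_\star)=\sum_ke_k\|f_k\|_{L^2}^2,\qquad e_k=\calE(Y_{k,j})\text{ for every }j.
\end{equation}

\emph{Degrees $k<m$.} Lemma~\ref{lem:hs} says that
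$\sum_k\mu_kN_ke_k\lesssim V(\lambda)$. Since $\mu_kN_k\asymp1$ by
\eqref{eq:eig}, we get $e_k\lesssim V(\lambda)$.

\emph{Degrees $k\ge m$.} Here $N_k\ge N_m\ge n$, so
$\mu_k\le\kappa^2/n\le\lambda$. Hence $\rem(\mu_k)\gtrsim1$ and
$\mu_k\reg(\mu_k)\lesssim1/(n\lambda)$. Define $n\times n$ matrices by
\[
M_{il}=\langle w_i,w_l\rangle_{L^2},\qquad
Q_{il}=\frac1{N_k}\sum_jY_{k,j}(x_i)Y_{k,j}(x_l).
\]
Then $N_k^{-1}\sum_j\|AY_{k,j}\|_{L^2}^2=\tr(MQ)$, and the Cauchy--Schwarz
inequality gives
\[
e_k\lesssim(n\lambda)^{-2}+\bigl(\E\|M\|_\HS^2\ \E\|Q\|_\HS^2\bigr)^{1/2}.
\]
We have $Q_{ii}=1$ by \eqref{eq:add}, and $\E Q_{il}^2=1/N_k$ for $i\ne l$ by
orthonormality. So $\E\|Q\|_\HS^2\le2n$. Next,
\[
\|M\|_\HS^2=\tr(TGTG)\le\|TG\|_\HS^2
\le2\|T_XG\|_\HS^2+2\|T-T_X\|_\HS^2\|G\|^2 .
\]
By (F1), $z\reg(z)^2\lesssim1/\lambda$ and
$(z\reg(z))^4\le z\reg(z)\lesssim z/\lambda$. These give
$\|G\|\lesssim1/(n\lambda)$ and $\|T_XG\|_\HS^2\lesssim1/(n^2\lambda)$. By
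Lemma~\ref{lem:mom}, $\E\|T-T_X\|_\HS^2=\sum_lN_l\E v_l\le\kappa^4/n$. As
$n\lambda\ge\kappa^2$, it follows that $\E\|M\|_\HS^2\lesssim1/(n^2\lambda)$.
Therefore, uniformly in $k\ge m$,
\[
e_k\lesssim(n\lambda)^{-1/2}\lesssim(n\lambda)^{-1/2}\rem(\mu_k)^2 .
\]
Inserting the two bounds on $e_k$ into \eqref{eq:schur} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
We omit the argument $\lambda$. With
$Z=\|Af_\star-\bar Af_\star\|_{L^2}^2$, the triangle inequality gives
$B/2-Z\le\Bias^2\le2B+2Z$. Fix $\delta>0$. By Lemmas~\ref{lem:var}
and~\ref{lem:bias} and Markov's inequality, there is $C_\delta$ such that, for
large $d$, with probability at least $1-\delta$,
\[
V/2\le\hat V\le2V\qquad\text{and}\qquad Z\le C_\delta V+B/4 .
\]
On this event $\Var\asymp V$ by \eqref{eq:ridge}, and
\[
B/4-C_\delta V\le\Bias^2\le3B+2C_\delta V .
\]
The right inequality gives $\Risk\lesssim(1+C_\delta)(B+V)$. The left one gives
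$B+V\le4\Bias^2+(4C_\delta+1)V\lesssim(1+C_\delta)\Risk$.
\end{proof}

\subsection{Quantity calculations}

\begin{lemma}\label{lem:balance}
Under Assumptions~\ref{as:kernel} and~\ref{as:source}, with the notation
\eqref{eq:param}:
\begin{itemize}
\item[(i)] $\lambda^\star\to0$, $n\lambda^\star\to\infty$, and
$B(\lambda^\star)+V(\lambda^\star)\lesssim d^{-r}$.
\item[(ii)] There is $\lambda_0>0$ such that $V(\lambda)\gtrsim d^{-r}$ for
$\lambda\le\lambda_0$ and $B(\lambda)\gtrsim d^{-r}$ for
$\lambda_0\le\lambda<1$. If $s>1$, then $n\lambda_0\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $p+1\le m$, both \eqref{eq:eig} and the lower bound in
Assumption~\ref{as:source} apply to all degrees $k\le p+1$.

(i) The numbers $p$ and $\Delta$ are not both zero. Hence $\lambda^\star\to0$
and $n\lambda^\star\gtrsim d^{p\ts+\Delta/2}\to\infty$. Separating the degrees
$k\le p$ from the degrees $k>p$, and using (F3) with $t=\bt$ for the former,
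\begin{align*}
B(\lambda)&\le R^2\sup_k\mu_k^s\rem(\mu_k)^2
\lesssim\lambda^{2\bt}d^{p(2\bt-\ts)}+d^{-(p+1)\ts},\\
V(\lambda)&\le\frac1n\sum_{k\le p}N_k+\frac{\kappa^2}{n\lambda^2}\max_{k>p}\mu_k
\lesssim d^{p-\gamma}+\lambda^{-2}d^{-p-1-\gamma}.
\end{align*}
At $\lambda^\star$ the four terms add up to
\[
d^{-p\ts}\bigl(d^{-\theta}+d^{-\ts}+d^{-\Delta}+d^{-(\Delta+1-\theta/\bt)}\bigr),
\]
which is at most $4d^{-r}$ by the definition of $\theta$.

(ii) Let $k\le p+1$. Keeping one term of each sum, and using (F4),
\begin{equation}\label{eq:lower}
V(\lambda)\gtrsim d^{k-\gamma}\min\{1,\mu_k/\lambda\}^2,\qquad
B(\lambda)\gtrsim d^{-k\ts}\min\{1,\lambda/\mu_k\}^{2\tau}.
\end{equation}
For $\tau=\infty$ the last factor means $\mathbf 1\{\lambda\ge\mu_k\}$. The term
kept has degree $k$, except in $B$ when $s>2\tau$. There we keep degree $0$,
which gives
$B(\lambda)\gtrsim\lambda^{2\tau}\asymp d^{-k\ts}(\lambda/\mu_k)^{2\tau}$. As $V$
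is nonincreasing, it suffices to bound it at $\lambda_0$.

If $\theta=\Delta$, take $\lambda_0=\mu_p$ and $k=p$. Then
$V(\lambda_0)\gtrsim d^{p-\gamma}=d^{-r}$, and
$B(\lambda)\gtrsim d^{-p\ts}\ge d^{-r}$ for $\lambda\ge\lambda_0$. Also
$n\lambda_0\gtrsim n\lambda^\star\to\infty$.

If $\theta=\ts$, take $\lambda_0=\mu_{p+1}$ and $k=p+1$. Here $r=(p+1)\ts$. Then
$V(\lambda_0)\gtrsim d^{p+1-\gamma}\ge d^{-r}$, and $B(\lambda)\gtrsim d^{-r}$
for $\lambda\ge\lambda_0$. If $s>1$, then $\gamma-p\ge\Delta\ge\ts>1$, so
$n\lambda_0\to\infty$.

Otherwise only the middle entry of \eqref{eq:param} attains the minimum. This
forces $s>\bt$, so $\tau=\bt<\infty$, and $\Delta+1-\theta/\tau=\theta$. Take
$\lambda_0=\lambda^\star$, which is at least $d^{-p-1}$ because
$\theta\le2\tau$. With $k=p+1$ we get
$V(\lambda_0)\gtrsim d^{-p\ts-(\Delta+1-\theta/\tau)}=d^{-r}$. With $k=p$ we get
$B(\lambda)\gtrsim d^{-p\ts-\theta}=d^{-r}$ for $\lambda\ge\lambda_0$.
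\end{proof}

\subsection{Final proof of Theorems~\ref{thm:opt} and~\ref{thm:sat}}

Lemma~\ref{lem:balance} gives $B(\lambda^\star)+V(\lambda^\star)\asymp d^{-r}$
and $n\lambda^\star\to\infty$. Since $\|f_\star\|_{L^2}\le\kappa^sR$,
Theorem~\ref{thm:curve} yields $\Risk(\lambda^\star)=\Theta_\bbP(d^{-r})$.

Now let $s>\tau\ge1$, so that $n\lambda_0\to\infty$, and let $\lambda\in(0,1)$ be
any sequence. Along the dimensions with $\lambda\ge\lambda_0$,
Theorem~\ref{thm:curve} gives
$\Risk(\lambda)=\Omega_\bbP(B(\lambda))=\Omega_\bbP(d^{-r})$. Along the others,
\eqref{eq:ridge} and Lemma~\ref{lem:var} give
\[
\Risk(\lambda)\gtrsim\hat V(\lambda)\ge\hat V(\lambda_0)
=(1+o_\bbP(1))V(\lambda_0)=\Omega_\bbP(d^{-r}).
\]
This proves both theorems. \qed

\begin{remark}[The printed index]\label{rem:index}
Suppose that the index $p'=\lfloor\gamma/(s+1)\rfloor$ printed in
\cite[Theorem 4.2]{LZLL} differs from $p$. Then $s>2\tau$ and $p'+1\le p$, so
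$\gamma\ge(p'+1)(2\tau+1)$. The printed exponent then equals
$r'=2\tau(p'+1)\le r$. Take $\lambda'=d^{-p'-1}\ge\lambda^\star$. By (F3) and
\eqref{eq:lower}, $B(\lambda')\asymp(\lambda')^{2\tau}=d^{-r'}$, while
$V(\lambda')\le V(\lambda^\star)\lesssim d^{-r}$. Theorem~\ref{thm:curve} gives
$\Risk(\lambda')=\Theta_\bbP(d^{-r'})$. So the printed rate is always attained,
and it is optimal exactly when $r'=r$. This can fail: for KRR with $s=5$ and
$\gamma=4$ the printed rate is $d^{-2}$, whereas $\lambda^\star=d^{-3/2}$
achieves $d^{-3}$.
\end{remark}

\section{Auxiliary lemma}

The eigenvalue estimates are well known (see \cite{GMMM}); we include a proof.

\begin{lemma}\label{lem:eig}
Assumption~\ref{as:kernel} implies \eqref{eq:eig}.
\end{lemma}
\begin{proof}
Setting $x=x'$ in \eqref{eq:add} gives $\sum_k\mu_kN_k=\Phi(1)\le\kappa^2$. Let
$k\le m$. For all $l\ge k$ we get $\mu_l\le\kappa^2/N_k\lesssim d^{-k}$.

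For the lower bound, let $P(x)$ be the product of the first $k$ coordinates of
$x$. It is harmonic, so $P\in\calY_k$. Writing a standard Gaussian vector in
polar coordinates gives
$\|P\|_{L^2}^2=\prod_{i=0}^{k-1}(d+1+2i)^{-1}\asymp d^{-k}$. Expand $K$ in
monomials $x^\beta$ and keep only the term with $x^\beta=P$:
\[
\mu_k\|P\|_{L^2}^2=\E\bigl[K(x_1,x_2)P(x_1)P(x_2)\bigr]
=\sum_\beta a_{|\beta|}\frac{|\beta|!}{\beta!}\langle x^\beta,P\rangle_{L^2}^2
\ge a_k\,k!\,\|P\|_{L^2}^4 .
\]
Hence $\mu_k\gtrsim d^{-k}$.
\end{proof}

\end{document}
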